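# Nearly Matching Bounds on Covariance–Vector Products for Worst-Case Eigenvector Tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*—The adaptive quasi-Newton algorithm of Kang *et al.* follows the principal eigenvector with one covariance–vector product per sample. We study how many of these products can be omitted. Suppose that the initial $N\times N$ covariance is accessible only through products, that $T$ arbitrary samples fixed in advance arrive one at a time, and that after each sample the principal eigenvector is required with relative Rayleigh-quotient error $\varepsilon$. Fix $\varepsilon<1/256$ and let $\Lambda=\log_{16}(1/\varepsilon)$. For $N\ge 2T$, every randomized tracker needs $\Omega(T^{1-1/(\Lambda-1)})$ products. If other computation is free, $O(T^{1-1/(\Lambda+4)}\log N)$ products suffice.**

***Index Terms*—Adaptive estimation, lower bound, matrix–vector product, principal component.**

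## I. Introduction

Adaptive algorithms for principal component analysis (PCA) differ widely in their cost per sample. The RLS-type algorithms of Yang [3] and Bannour *et al.* [4] take $O(N)$ operations per eigenvector. The quasi-Newton algorithm of Mathew *et al.* [2], which starts from the smallest eigenvalue, takes $O(N^2)$. In [1], Kang *et al.* reverse the order of estimation by expanding the inverse Hessian in a geometric progression. Their update of the first eigenvector multiplies one vector by the running covariance matrix at every sample, and they single out its quadratic cost for further study.

There is reason to hope that almost all of these products can be skipped. Adil and Saranurak [5] maintain the largest eigenpair under *decreasing* rank-one updates with polylogarithmically many power iterations in total. For a growing covariance matrix, this handles the smallest eigenpair. For the largest, the published product lower bounds known to us are the static ones of Simchowitz *et al.* [6] and Bakshi and Narayanan [7], which are logarithmic in $N$ at fixed accuracy. Dharangutte and Musco [8] count products with a changing matrix for trace estimation.

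In this paper, we show that on worst-case data, for a small fixed $\varepsilon$ and with $N\ge2T$ polynomial in $T$, the number of products needed for the largest eigenpair is

$$T^{\,1-1/(\log_{16}(1/\varepsilon)+O(1))}.$$

The exponent that can be saved over one product per sample is therefore $(4+o(1))/\log_2(1/\varepsilon)$ as $\varepsilon\to0$. We count only products with a stored covariance whose entries are not otherwise read.

The lower bound hides a sign in a product of rotations, as in the communication problem of Arunachalam *et al.* [9]. We nest such products over many time scales. At each scale, we convert what the tracker has learned into a small polynomial change of variables. This step adapts the transport maps of Guionnet and Shlyakhtenko [10] and Figalli and Guionnet [11].

Section II gives the model and the lower bound. Section III derives the tracker. Section IV compares the results with the algorithms above, and Section V concludes.

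## II. Lower Bound on Tracking Cost

The covariance estimate in [1] obeys $kR_k=\theta(k-1)R_{k-1}+\mathbf x_k\mathbf x_k^T$, where $0<\theta\le1$ is a forgetting factor. Thus $\theta^{-k}kR_k$ grows by positive rank-one terms. After rescaling, any stretch of $T$ samples has the form

$$R_k=R_{k-1}+\mathbf x_k\mathbf x_k^T,\qquad k=1,\dots,T. \tag{1}$$

We write $\lambda_1$ for the largest eigenvalue and $\|\cdot\|$ for the Euclidean or operator norm.

*Assumption A1):* $R_0$ is positive definite. Both $R_0$ and the samples are fixed independently of the tracker's random choices.

*Assumption A2):* The tracker sees $\mathbf x_k$ at time $k$. It learns about $R_0$ only through exact products $R_k\mathbf v$, with adaptively chosen $\mathbf v$. Its memory and its other computation are unrestricted.

Since the samples are known, a product with $R_k$ is equivalent to one with $R_0$. An *$\varepsilon$-tracker* outputs a number $\tau_k$ and a unit vector $\mathbf w_k$ before the next sample arrives. For each input and each $k$, with probability at least $2/3$,

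$$(1-\varepsilon)\lambda_1(R_k)\le\tau_k\le\lambda_1(R_k),\qquad \mathbf w_k^TR_k\mathbf w_k\ge(1-\varepsilon)\lambda_1(R_k). \tag{2}$$

Its cost is the largest total number of products that it makes in a run.

***Theorem 1:*** Let A1) and A2) hold. Fix an integer $r\ge2$ and $\varepsilon\le4^{-r}/10$. For all sufficiently large $T$ and all $N\ge2T$, every $\varepsilon$-tracker has cost at least $c_rT^{1-2/(r+1)}$, where $c_r>0$. This remains true if only one of the two outputs is required and every $R_k$ has condition number below $6$.

For $\varepsilon<1/256$, take $r=\lfloor\log_4(1/(10\varepsilon))\rfloor$. Then $(r+1)/2>\Lambda-1$, where $\Lambda=\log_{16}(1/\varepsilon)$, so the cost is $\Omega(T^{1-1/(\Lambda-1)})$.

### A. The Data Sequence

Here and in the Appendix, $r$ is fixed, the integer $b$ tends to infinity, and constants may depend on $r$. Put

$$L=2^r,\qquad m=2\lceil\ln b\rceil,\qquad n_i=mb^{\,r+1-i},\qquad n=n_0 .$$

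Take a forest with $b$ roots at depth $1$, in which every node of depth at most $r$ has $b$ children. A node of depth $i$ carries an ordered list of $2^{r+1-i}$ matrices in $SO(n_i)$, called *links*. The links at depths $1,\dots,r$ are independent and Haar distributed. In the *null case*, the single link of every leaf is $-I_m$. In the *planted case*, one marked leaf has $+I_m$ instead.

Each occurrence of $G$ below is a new matrix of independent standard Gaussians. A root with links $U_1,\dots,U_L$ contributes the diagonal block

$$\begin{bmatrix}2I&H^T\\H&2I\end{bmatrix},\qquad H=\operatorname{diag}(U_1,\dots,U_L)+G/n \tag{3}$$

to $R_0$, which therefore has order $2Ln$.

At a node of depth $i\le r$, group the links into consecutive pairs. For the $j$th pair $(U_1,U_2)$, let $D$ be the block-diagonal matrix formed from the $j$th links of the $b$ children. Draw independent Haar rotations $K_1,K_2$, and set

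$$M=U_2K_2U_1K_1,\qquad Y=MD^T+\eta\, n_i^{-1/2}G, \tag{4}$$

where $\eta=\eta(r)>0$ is a small constant.

Each link also has an input frame $A$ and an output frame $B$. For a root link $U_j$, these are the coordinate embeddings of the $j$th blocks in the first and second halves of (3). Suppose that a pair has frames $(A_1,B_1)$ and $(A_2,B_2)$, and let $I_c$ embed the $c$th block of $n_{i+1}$ coordinates into $\mathbb R^{n_i}$. The corresponding link of child $c$ has frames

$$A=A_1K_1I_c,\qquad B=B_2YI_c. \tag{5}$$

Visit the forest depth first. On entering an internal node, emit as samples the columns of $B_1+A_2K_2$ for each of its pairs. At a leaf, emit the columns of $A+B$. There are $Ln$ samples in all.

***Lemma 1:*** If $\eta$ is small enough, the following hold with probability $1-o(1)$.

a) Every $R_k$ is positive definite with condition number below $6$.

b) In the null case, $\lambda_1(R_k)\le5-7/(8L^2)$ for all $k$.

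c) In the planted case, $\lambda_1(R_k)\ge5-1/(8L^2)$ once the samples of the marked leaf have arrived.

*Proof:* First set every $G$ to zero. A leaf and a coordinate vector of $\mathbb R^m$ define a *thread*, as follows. Assign that vector to the link of the leaf. Whenever a link of child $c$ is assigned $\mathbf v$, assign

$$\mathbf v_1=K_1I_c\mathbf v,\qquad \mathbf v_2=K_2U_1\mathbf v_1$$

to the pair above it. By induction, the vectors that the threads assign to any one link form an orthonormal basis. At the root, a thread yields $\alpha_j=A_j\mathbf v_j$ and $\beta_j=B_jU_j\mathbf v_j$ for $j\le L$. Over all threads, these vectors form an orthonormal basis of $\mathbb R^{2Ln}$.

If $U$ is the child's link, then $YI_cU=MI_c$. Hence (5) gives $A\mathbf v=A_1\mathbf v_1$ and $BU\mathbf v=B_2U_2\mathbf v_2$. Thus $A\mathbf v$ is the first $\alpha_j$, and $BU\mathbf v$ is the last $\beta_j$, among the root links above $U$.

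It follows that the final covariance is a direct sum over threads of

$$I+\sum_{j=1}^L(\alpha_j+\beta_j)^{\otimes2}+\sum_{j=1}^{L-1}(\beta_j+\alpha_{j+1})^{\otimes2}+(\alpha_1\pm\beta_L)^{\otimes2},$$

where $\mathbf u^{\otimes2}=\mathbf u\mathbf u^T$. The first two terms come from $R_0$, the third from the ancestors of the leaf, and the last from the leaf, with the sign of its link.

This matrix is $3I$ plus the adjacency matrix of a signed cycle of length $2L$. Its largest eigenvalue is $5$ for the plus sign and $3+2\cos(\pi/(2L))\le5-1/L^2$ for the minus sign. Since $R_k$ increases from $R_0\succeq I$, the three claims hold with a margin of $1/(8L^2)$.

Now restore the noise. With probability $1-o(1)$, every noise term has norm $o(1)$ in (3) and at most $3\eta$ in (4). For a fixed depth and link index, place the output frames of all nodes side by side. By (5), passing to the next depth multiplies such a matrix by a block-diagonal matrix of $Y$'s. Each such matrix therefore changes by at most $(1+3\eta)^r-1$ in norm. The input frames do not change.

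So the matrix of all samples, and each of its prefixes, changes by $O(\eta)$. For small $\eta$, every $R_k$ changes by at most $1/(8L^2)$. ∎

### B. Indistinguishability

Let $\nu_1,\dots,\nu_r$ be the ancestors of the marked leaf, with $\nu_i$ at depth $i$. A *test* receives the samples up to and including those of the marked leaf, makes products as in A2), and outputs a bit. Phase $0$ starts at the beginning, and phase $i$ starts with the first sample of $\nu_i$. Each phase ends when the next starts, and phase $r$ ends with the output.

***Theorem 2:*** Suppose that a test makes at most $n_i/b^2$ products in phase $i$, for $0\le i\le r$. Then its probabilities of outputting $1$ in the null and planted cases differ by $o(1)$, uniformly over tests and marked leaves.

*Proof:* See the Appendix. ∎

*Proof of Theorem 1:* Take the largest $b$ with $Ln\le T$. Pad $R_0$ with an identity block and the sequence with zero samples. Suppose that a tracker has cost $Q\le n/(10rb^2)$.

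The $b^i$ subtrees rooted at depth $i$ occupy disjoint time intervals. For a uniformly chosen leaf, the mean number of products in phase $i$ of a null run is therefore at most $Q/b^i$. By Markov's inequality, there is a leaf for which the limits of Theorem 2 in phases $1,\dots,r$ all hold with probability at least $9/10$ in the null case. Mark this leaf.

Run the tracker, but stop and output $1$ if it is about to exceed a limit. Otherwise, output $1$ exactly when $\tau_k>5-3/(4L^2)$ after the marked leaf.

If the tracker supplies only $\mathbf w_k$, use an estimate of $\mathbf w_k^TR_k\mathbf w_k$ in place of $\tau_k$. To obtain it, compute $R_0\mathbf g_j$ in phase $0$ for $O(L^4)$ Gaussian vectors hidden from the tracker. By Chebyshev's inequality, the average of $(\mathbf w_k^TR_0\mathbf g_j)(\mathbf g_j^T\mathbf w_k)$ is within $1/(10L^2)$ of $\mathbf w_k^TR_0\mathbf w_k$ with probability at least $0.99$. The contribution of the samples is known. The limit in phase $0$ still holds.

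By Lemma 1 and (2), this test outputs $1$ with probability at most $1/10+1/3+0.01+o(1)$ in the null case, and at least $2/3-0.01-o(1)$ in the planted case. This contradicts Theorem 2. Hence $Q>n/(10rb^2)\ge c_rT^{1-2/(r+1)}$. ∎

## III. Tracker Derivation and Analysis

Like the algorithm of [1], the tracker replaces a shifted inverse by a polynomial in the covariance. It obtains the required matrix powers from sketches that are renewed only rarely. Fix $0<\varepsilon<1$ and set

$$\xi=\varepsilon/7,\qquad q=\lceil\sqrt{3/\xi}\,\rceil-2,\qquad g=\lceil T^{1/(2+\log_4q)}\rceil .$$

Constants in this section may depend on $\varepsilon$. We use the randomized power method [15]: with $O(\xi^{-1}\log(N/\beta))$ products, it finds a unit vector with Rayleigh quotient at least $\lambda_1/(1+\xi)$, except with probability $\beta$. We may assume that $T$ is large, since otherwise this method can be run at every sample.

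### A. Estimating Powers of the Covariance

For a random matrix $\Delta$, define

$$\|\Delta\|_*=\sup_{\|\mathbf u\|=\|\mathbf v\|=1}\|\mathbf u^T\Delta\mathbf v\|_{L^g}.$$

***Lemma 2:*** Let $\Delta_1,\Delta_2$ be independent. Let $B$ be fixed, with $\|B\|\le1$ and rank at most $t$, where $t\ge g$. Then, for an absolute constant $C$,

$$\|\Delta_1B\Delta_2\|_*\le C\sqrt{t/g}\;\|\Delta_1\|_*\|\Delta_2\|_* .$$

*Proof:* Let $\Pi$ project onto the row space of $B$, and put $\rho=\|\Pi\Delta_2\mathbf v\|$. Conditioning on $\Delta_2$ gives

$$\|\mathbf u^T\Delta_1B\Delta_2\mathbf v\|_{L^g}\le\|\Delta_1\|_*\|\rho\|_{L^g}.$$

Let $\mathbf z$ be an independent standard Gaussian vector in the range of $\Pi$, and let $z_1$ be a standard Gaussian scalar. Then

$$\|z_1\|_{L^g}\|\rho\|_{L^g}=\|\mathbf z^T\Delta_2\mathbf v\|_{L^g}\le\big\|\,\|\mathbf z\|\,\big\|_{L^g}\|\Delta_2\|_* .$$

The Gaussian norm on the left is $\Omega(\sqrt g)$, and the one on the right is $O(\sqrt{t+g})$. ∎

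The last step is the Euclidean case of the comparison of weak and strong moments studied in [13].

For $1\le l\le q$ and a constant $J\ge1$ to be chosen, put

$$u_l=(l/q)^{(\log_4g)/2},\qquad s_l=\lceil Jg/u_l^2\rceil,\qquad t_l=\lceil g^2/u_l^2\rceil.$$

The numbers $u_l\le1$ increase with $l$. Since $jj'\le l^2/4$ when $j+j'\le l$,

$$u_ju_{j'}\le u_l^2/\sqrt g\qquad(j+j'\le l). \tag{6}$$

We define an estimator $E_l(k)$ of $R_k^l$ recursively, with $E_0=I$. At each multiple $k'$ of $t_l$, including zero, draw an $N\times s_l$ matrix $S$ with independent $\mathcal N(0,1/s_l)$ entries, and compute $R_{k'}^lS$. For $k'\le k<k'+t_l$, the matrix $B=R_k-R_{k'}$ is known, and

$$R_k^l=R_{k'}^l+\sum_{j=0}^{l-1}R_{k'}^jBR_k^{l-1-j}.$$

Accordingly, let

$$E_l(k)=R_{k'}^lSS^T+\sum_{j=0}^{l-1}E_j(k')\,B\,E_{l-1-j}(k). \tag{7}$$

Every estimator on the right is a separate independent copy, run from time zero. The total number of copies depends only on $q$.

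***Lemma 3:*** We have $\|E_l(k)-R_k^l\|_*\le C_lJ^{-1/2}u_l\|R_k\|^l$, where $C_l$ depends only on $l$. Maintaining $E_1,\dots,E_q$ takes $O(JT/g)$ products.

*Proof:* By homogeneity, take $\|R_k\|=1$, so that $\|R_{k'}\|,\|B\|\le1$. Since $s_l\ge g$, Bernstein's inequality [17] bounds the error of the first term of (7), in the norm $\|\cdot\|_*$, by $O(\sqrt{g/s_l})=O(J^{-1/2}u_l)$.

With $j'=l-1-j$, the error of a summand has the form

$$\Delta_1BR_k^{j'}+R_{k'}^jB\Delta_2+\Delta_1B\Delta_2 .$$

By induction, the first two terms are $O(J^{-1/2}u_l)$. The third vanishes if $jj'=0$. Otherwise, Lemma 2 and (6) bound it by

$$O\big(\sqrt{t_l/g}\;J^{-1}u_ju_{j'}\big)=O(J^{-1}u_l).$$

The sketches drawn by one copy of $E_l$ take at most $(T/t_l+1)ls_l$ products. This is $O(J(T/g+g^{1+\log_4q}))=O(JT/g)$. ∎

### B. Tracking the Eigenpair

***Theorem 3:*** Let A1) and A2) hold, and fix $0<\varepsilon<1$. For all $T\ge1$ and $N\ge2$, there is a tracker of cost $O(T^{1-1/(\Lambda+4)}\log N)$ that satisfies (2) for all $k$ simultaneously with probability at least $2/3$.

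*Proof:* Give each call of the power method failure probability $1/(20T)$. There are at most $2T+2$ calls, and we assume below that all succeed.

Call it at every multiple of $g$. At time $k$, let $k'$ be the latest such multiple and let $A=R_{k'}$. Write $R_k=A+XX^T$, where $X$ holds fewer than $g$ samples. We know a number $\bar\lambda$ between $\lambda_1(A)$ and $(1+\xi)\lambda_1(A)$. With $\lambda=\lambda_1(R_k)$, put

$$z_0=\max\{(1+\xi)\bar\lambda,\ \|X\|^2\}\le(1+\xi)^2\lambda .$$

For $z\ge z_0$, let $h(z)=\|X^T(zI-A)^{-1}X\|$. As in the secular equation [14], a Schur complement gives the first of the relations

$$h(z)\le1\iff z\ge\lambda,\qquad h((1+\xi)z)\le h(z)/(1+\xi). \tag{8}$$

The second follows from $A\succeq0$.

The Fejér kernel

$$f(\cos^2\vartheta)=\frac{\sin^2((q+2)\vartheta)}{(q+2)^2\sin^2\vartheta}$$

defines a polynomial $f$ of degree $q+1$ with $f(1)=1$. Hence $\varphi(u)=(1-f(u))/(1-u)=\sum_{l\le q}\varphi_lu^l$ is a polynomial. For $0\le u\le1/(1+\xi)$, we have $1-u\ge\xi/2$, and so

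$$0\le f(u)\le\frac{\xi}{3(1-u)}\le\frac{\xi}{1+\xi-u}.$$

On this interval, therefore, $1/(1+\xi-u)\le\varphi(u)\le1/(1-u)$. It follows that

$$h((1+\xi)z)\le\Big\|\sum_{l\le q}\varphi_lz^{-l-1}X^TA^lX\Big\|\le h(z). \tag{9}$$

Let $\hat h(z)$ be the middle expression with $E_l(k')$ in place of $A^l$. The unit sphere of the column space of $X$ has a $1/4$-net of at most $9^g$ points. A union bound and Markov's inequality give

$$\|X^T\Delta X\|\le324\,\|X\|^2\|\Delta\|_*$$

except with probability $2^{-g}$. By Lemma 3, a large constant $J$ then makes $\hat h(z)$ accurate to $\xi/2$ for all $z\ge z_0$ and all $k$, except with probability $Tq2^{-g}=o(1)$.

Let $\hat z$ be the least $z\ge z_0$ with $\hat h(z)\le1$. By (8) and (9), the value $z=(1+\xi)\max\{z_0,\lambda\}$ qualifies, so $\hat z\le(1+\xi)^3\lambda$. Also $h((1+\xi)\hat z)\le1+\xi/2$, so (8) gives $\lambda\le(1+\xi)^2\hat z$. Thus $\tau_k=\hat z/(1+\xi)^3$ lies between $\lambda/(1+\xi)^5$ and $\lambda$.

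Compute $\mathbf w_k$ by the power method at $k=1$, and again whenever $\tau_k$ exceeds $1+\xi$ times its value at the last such computation. Otherwise keep the old vector. Its Rayleigh quotient cannot decrease, so it is at least $\lambda/(1+\xi)^7\ge(1-\varepsilon)\lambda$.

Let $\bar\lambda_0$ be the estimate $\bar\lambda$ at time zero. Once $\|R_k-R_0\|\ge\bar\lambda_0/\varepsilon$, the principal eigenpair of the known matrix $R_k-R_0$ satisfies (2), and we output it instead. Until then, $\lambda\le(1+2/\varepsilon)\lambda_1(R_0)$, so the vector is recomputed only $O(1)$ times.

The total is $O((T/g)\log(NT))$ products, and we stop any run that exceeds this bound. Finally, $q\le\sqrt{21/\varepsilon}$ gives $2+\log_4q<\Lambda+3.1$, which leaves room to absorb the factor $\log T$. ∎

## IV. Comparisons

### A. Quasi-Newton and RLS-Type Algorithms

Take $T=\lfloor N/2\rfloor$ and $\varepsilon<1/256$. If products are carried out by dense multiplication, Theorem 1 forces an average of $\Omega(N^{2-1/(\Lambda-1)})$ operations per sample. The exponent tends to $2$ as $\varepsilon\to0$.

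This covers any choice of penalty coefficient in [1], any number of terms in the geometric progression, and any rule for skipping updates, provided that the resulting algorithm satisfies A2) and guarantees (2). We do not claim that the original algorithm guarantees (2). An RLS-type algorithm that is initialized with polylogarithmically many products and then uses only the samples cannot guarantee it.

### B. Order of Estimation

On the sequences of Section II, the matrix $7I-R_k$ is well conditioned and undergoes decreasing updates. The method of [5] therefore tracks the smallest eigenpair of $R_k$, to any fixed accuracy, with polylogarithmically many products. On the same sequences, the largest eigenpair needs $\Omega(T^{1-2/(r+1)})$ products at accuracy $4^{-r}/10$. In this model, reversing the order of estimation from that of [2] to that of [1] carries a polynomial cost.

## V. Conclusion

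We have determined the reciprocal of the exponent that can be saved in covariance products, up to an additive constant. The base $16$ arises in the same way on both sides: accuracy $\varepsilon$ corresponds to cycles, or polynomials, of length about $\varepsilon^{-1/2}$, and each quadrupling of that length adds one to the reciprocal.

The results are asymptotic and concern worst-case data. The lower bound does not restrict algorithms that read the entries of $R_0$ or are given its inverse. The tracker has very large constants, and its other arithmetic is not counted. The true running time of the problem is not settled here.

## Appendix

We prove Theorem 2. Put $a=b^{-1/2}$ and $\delta=n^{-2}$. Constants never depend on $b$ or on any random history. We use three standard facts; see [16], [17] for the concentration bounds.

**F1)** Suppose that independent Haar rotations and Gaussian matrices, or their transposes, are applied to adaptively chosen vectors. Given all answers, the matrices remain independent. A rotation $W$ is uniform among the rotations that agree with it on the span $S$ of the inputs to $W$ and the outputs of $W^T$. The compression of a Gaussian matrix to the orthogonal complements of its left and right query vectors is still standard Gaussian. This follows from invariance, one query at a time.

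**F2)** If $f$ is $\kappa$-Lipschitz on $SO(d)$ in the Frobenius norm, then $\Pr(|f-\mathbb Ef|>t)\le2e^{-cdt^2/\kappa^2}$.

**F3)** Let $S$ be a fixed subspace and $F$ a uniformly rotated subspace of $\mathbb R^d$, both of dimension at most $s$. With probability $1-O(e^{-s})$, the cosines of their principal angles are $O(\sqrt{s/d})$. For small $s/d$, rotating within the principal planes then gives a rotation $Z$ with $ZF\perp S$ and $\|Z-I\|=O(\sqrt{s/d})$.

### A. A Transport Lemma

A *bounded polynomial* is a sum of $O(1)$ monomials $C_0W_1C_1\cdots W_\ell C_\ell$. Here $\ell=O(1)$, each $W_j$ is a variable or its transpose, and the possibly rectangular coefficients have norm $O(1)$. Such polynomials are closed under products and substitution, and are $O(1)$-Lipschitz on bounded sets.

We write $f=f_0+a^j\mathcal P+O(\delta)$ if some bounded polynomial $P$ satisfies $\|f-f_0-a^jP\|=O(\delta)$ at all rotations. A map $\Theta:SO(d)\to SO(d)$ is *admissible* if $\Theta(W)=W+a\mathcal P+O(\delta)$. A composition of $O(1)$ admissible maps is admissible.

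***Lemma 4:*** Let $b\le d\le n$, and let $P$ be a bounded $d\times d$ polynomial. Let $\mu$ have density proportional to $\exp(ad\operatorname{tr}P(W))$ on $SO(d)$. Then some admissible map sends Haar measure to within $o(1)$ of $\mu$ in total variation.

*Proof:* Let $\mathcal Q$ consist of sums of $O(1)$ products $\operatorname{tr}P_1\operatorname{tr}P_2$ of bounded $d\times d$ polynomials. It contains $d\operatorname{tr}P$ and $\operatorname{tr}P$.

A *centered trace* is a function $\operatorname{tr}P_1-\mathbb E\operatorname{tr}P_1$, with expectation under Haar measure. A *fluctuation* is a sum of $O(1)$ centered traces and products of two centered traces. Fluctuations belong to $\mathcal Q$. Traces are $O(\sqrt d)$-Lipschitz, so F2) gives $\mathbb Ee^{c|\Phi|}=O(1)$ for every fluctuation $\Phi$ and a small constant $c>0$. Hence

$$\mathbb E|e^{a\Phi}-1|=O(a). \tag{10}$$

Write $\equiv$ for equality up to a constant and a fluctuation. With $m_j=\mathbb E\operatorname{tr}P_j/d=O(1)$,

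$$\operatorname{tr}P_1\operatorname{tr}P_2\equiv d\operatorname{tr}(m_2P_1+m_1P_2). \tag{11}$$

We first show that for every $F\in\mathcal Q$, there is a skew-symmetric bounded polynomial $\Xi$ with

$$F+\operatorname{div}(W\Xi(W))\equiv0, \tag{12}$$

where the divergence is taken on $SO(d)$.

An orthonormal basis $\{\Omega_\alpha\}$ of the skew-symmetric matrices satisfies $\sum_\alpha\Omega_\alpha C\Omega_\alpha=(C^T-(\operatorname{tr}C)I)/2$. For a monomial $Q$, differentiation along $We^{t\Omega_\alpha}$ therefore gives the Schwinger–Dyson expression (compare [12])

$$\begin{aligned}\operatorname{div}\big(W(Q-Q^T)\big)={}&\sum_{Q=Q_1WQ_2}\big[\operatorname{tr}(Q_1W)\operatorname{tr}Q_2-\operatorname{tr}(Q_1WQ_2^T)\big]\\&-\sum_{Q=Q_1W^TQ_2}\big[\operatorname{tr}Q_1\operatorname{tr}(W^TQ_2)-\operatorname{tr}(Q_1Q_2^TW)\big].\end{aligned} \tag{13}$$

In particular, these divergences lie in $\mathcal Q$.

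By (11), it suffices to prove (12) for $F=d\operatorname{tr}Q$ with $Q$ a monomial. We use induction on its degree, the case of degree zero being trivial. By transposition and cyclicity of the trace, assume that $Q$ ends in $W$.

The last letter contributes the product $d\operatorname{tr}Q$ to (13). In every other product of two traces, both factors have smaller degree than $Q$. For the second sum, this uses the cancellation of $W^T$ against the last letter in $\operatorname{tr}(W^TQ_2)$. These products are covered by (11) and the induction hypothesis. The single traces are $\equiv0$. This proves (12).

Now suppose that a measure has log-density

$$\text{const}+a\Phi+a^jF+O(\delta), \tag{14}$$

with $\Phi$ a fluctuation and $F\in\mathcal Q$. This holds for $\mu$ with $j=1$. Choose $\Xi$ by (12), and let $\Theta^t$ be the flow of $a^jW\Xi(W)$.

Differentiation along $W\Xi(W)$ preserves both the bounded polynomials and $\mathcal Q$. A fixed power of $a$ is smaller than $\delta/n^2$. Taylor expansion to a fixed order therefore shows that $\Theta^1$ is admissible. It also shows that, for $F'\in\mathcal Q$, both $F'\circ\Theta^1$ and $\int_0^1F'\circ\Theta^t\,dt$ equal $F'+a^j\mathcal Q+O(\delta)$.

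By Liouville's formula, the log-Jacobian of $\Theta^1$ is $a^j\int_0^1\operatorname{div}(W\Xi)\circ\Theta^t\,dt$. The pullback of (14) by $\Theta^1$ thus has log-density

$$\text{const}+a\Phi+a^j\big(F+\operatorname{div}(W\Xi)\big)+a^{j+1}\mathcal Q+O(\delta).$$

By (12), this has the form (14) with $j+1$ in place of $j$.

After $O(1)$ steps, $a^jF=O(\delta)$. By (10), the pullback is then within $o(1)$ of Haar measure. The composition of the flows is the required map. ∎

### B. Induction Along the Ancestors

Fix the coins of the test and all random matrices that belong to nodes off the path to the marked leaf. When $\nu_i$ is entered, give the test all of its matrices $K_1,K_2,Y$. These data determine the samples. A product with $R_0$ reduces to one product with $H$ and one with $H^T$, where $H$ is the matrix (3) of $\nu_1$.

At any moment, let $\Pi_L,\Pi_R$ project onto the orthogonal complements of the left and right query vectors used so far. The test knows $H_{\rm kn}=H-\Pi_LH\Pi_R$.

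We claim that for each $i\le r$, at a cost of $o(1)$ in the law of the output, the experiment can be generated as follows.

1) Draw a history that includes everything seen by the test up to the start of phase $i-1$. Its law is the same in the null and planted cases. It determines a bounded polynomial $P$ and admissible maps $\Theta_l$.

2) Draw independent Haar rotations $W_l\in SO(n_i)$ and a Gaussian matrix $G$. The links of $\nu_i$ are $U_l=\Theta_l(W_l)$, and
$$H=H_{\rm kn}+\Pi_L\big(P(W_1,W_2,\dots)+G/n\big)\Pi_R. \tag{15}$$

3) Generate the deeper links and all later data by the original rules.

For $i=1$, this is the original experiment. Assume the claim for $i$, and put $d=n_i$ and $d'=n_{i+1}=a^2d$. On the exceptional events below, which have probability $o(1)$, define the experiment arbitrarily.

*Step 1: The products of phase $i-1$.* There are at most $n_{i-1}/b^2=d'$ of them. By (15), each can be answered with $O(1)$ products by the $W_l$, by $G$, and by their transposes. Add all these answers to the history.

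By F1), the $W_l$ are now independent and uniform subject to prescribed values on subspaces $S_l$ of dimension $O(d')$. Equation (15) holds with the updated $H_{\rm kn}$ and projections, and with a fresh $G$.

*Step 2: Expressing a pair through the child's link.* Treat each pair of $\nu_i$ separately, and label its members $1$ and $2$. Let $W'$ be the corresponding link of the next node on the path. Write $D=D_0\hat W$, where $\hat W$ equals $W'$ on that child's coordinate block $F_0$ and the identity elsewhere. The rotation $D_0$ is fixed.

Draw $K_1,K_2$. Draw $V_1,V_2$ from the conditional laws of $W_1,W_2$, independently of $W'$ and the $K$'s. We shall set

$$W_1=V_1h_1,\qquad W_2=V_2h_2, \tag{16}$$

where $h_l$ is a rotation that fixes $S_l$ pointwise. The rotation $h_1$ will not depend on $V_1,V_2$, and $h_2$ will not depend on $V_2$. By invariance, (16) then has the correct law for every value of $W',K_1,K_2$.

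Put $\bar U_l=\Theta_l(V_l)$ and $\bar M=\bar U_2K_2\bar U_1K_1$. In the rest of this step, polynomials are in the variable $W'$, with coefficients determined by the history, the $V_l$ and the $K_l$.

By F3), and since $d'\ge m\to\infty$, with probability $1-o(1)$ there is a rotation $Z_1=I+O(a)$ with $Z_1K_1F_0\perp S_1$. Set

$$h_1=Z_1K_1\hat WK_1^TZ_1^T=K_1\hat WK_1^T+a\mathcal P .$$

Since $\Theta_1$ is admissible,

$$E:=U_1K_1\hat W^TK_1^T\bar U_1^T=I+aP_1(W')+O(\delta)$$

for a bounded polynomial $P_1$.

At $W'=I$ we have $E=I$, so we may replace $P_1$ by $P_1-P_1(I)$. Its rows and columns then lie in a subspace $F_1$ of dimension $O(d')$, spanned by the outer coefficients of its nonconstant monomials. This subspace depends on none of $W',K_2,V_2$.

Let $E'$ be the orthogonal polar factor of $I+aP_1(W')$. It is a rotation, it is the identity on $F_1^\perp$, and $E'=E+O(\delta)$. Put $\hat E=K_2E'K_2^T$. By F3), with probability $1-o(1)$ there is a rotation $Z_2=I+O(a)$ with $Z_2K_2F_1\perp S_2$. Set

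$$h_2=Z_2\hat E^TZ_2^T=\hat E^T+a^2\mathcal P+O(\delta).$$

The second equality holds because $\hat E-I=a\mathcal P+O(\delta)$.

We also have $h_2=I+a\mathcal P+O(\delta)$. Admissibility of $\Theta_2$ therefore gives $U_2=\bar U_2h_2+a^2\mathcal P+O(\delta)$. Consequently,

$$M\hat W^T=U_2K_2E\,\bar U_1K_1=\bar M+a^2P_2(W')+O(\delta). \tag{17}$$

At $W'=I$, the left side equals $\bar M$. As before, we may assume that $P_2=\Pi P_2\Pi$ for a projection $\Pi$ of rank $O(d')$ that does not depend on $W'$.

Shifting a Gaussian matrix with entry variance $\sigma^2$ by $\Delta$ changes its law by at most $\|\Delta\|_F/\sigma$ in total variation. At a cost of $O(\delta d)=o(1)$, we may thus replace (4) by

$$Y=\big(\bar M+a^2P_2(W')\big)D_0^T+\eta d^{-1/2}G. \tag{18}$$

*Step 3: Restoring the claim when $i<r$.* Here $W'$ is Haar distributed in both cases. Add all the $V_l$, $K_l$ and $Y$ to the history, whose law is still the same in the two cases. Put

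$$\Gamma=\frac{\sqrt d}{\eta}\,\Pi(YD_0-\bar M)\Pi .$$

This is $a\sqrt{d'}P_2(W')/\eta$ plus a standard Gaussian matrix on a space of dimension $O(d')$. Hence $\|\Gamma\|=O(\sqrt{d'})$ with probability $1-o(1)$.

By (18) and Bayes' rule, the links $W'$ of the different pairs are independent given the history. Each has log-density

$$\text{const}+\frac{a\sqrt{d'}}{\eta}\operatorname{tr}\big(\Gamma^TP_2(W')\big)-\frac{a^2d'}{2\eta^2}\operatorname{tr}\big(P_2(W')^TP_2(W')\big).$$

By cyclicity of the trace, this equals $\text{const}+ad'\operatorname{tr}P_3(W')$ for a bounded $d'\times d'$ polynomial $P_3$. Since $d'\ge b$, Lemma 4 lets us replace each $W'$, at a cost of $o(1)$, by an admissible image of a new Haar rotation.

By Step 2, each $W_l$ in (16) is within $O(\delta)$ of a bounded polynomial in $W'$. Hence $P(W_1,W_2,\dots)$ in (15) is within $O(\delta)$ of a bounded polynomial in the new rotations. The difference has Frobenius norm $O(\delta\sqrt n)$ and is independent of the fresh $G$ in (15). Dropping it costs $O(\delta n^{3/2})=o(1)$. This proves the claim for $i+1$.

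*Step 4: The last ancestor.* For $i=r$, carry out Steps 1 and 2 with $W'=\pm I_m$ and $d=mb$. The term $a^2P_2(W')$ in (18) has Frobenius norm $O(a^2\sqrt m)$. Dropping it costs

$$O(a^2\sqrt{md})=O(m/\sqrt b)=o(1).$$

The history, $K_1$, $K_2$ and $Y$ then have the same joint law in both cases. The test makes no product in phase $r$, because $n_r/b^2=m/b<1$. Its output is therefore a function of these data. Summing the $O(1)$ errors proves Theorem 2. ∎
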